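\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=72pt]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\II}{\mathtt{II}}
\newcommand{\MI}{\mathtt{MI}}
\newcommand{\MM}{\mathtt{MM}^{\mathsf{str}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist{topsep=0.5ex,itemsep=0.3ex}

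\title{A Short Convergence Proof for the Mixture-Weighted Ensemble Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
\noindent\textbf{\textsf{Abstract.}}
Importance weights can remove the bias of the Ensemble Kalman Filter (EnKF) outside the linear--Gaussian setting. Klebanov, Schillings and Wrischnig state an explicit $N^{-1/2}$ error bound for a general family of such weighted filters. We derive this bound from a sharper recursion, using one identity and the fact that an affine function on an interval is extremal at an endpoint. We also replace the five lemmas behind their bound on the EnKF weights by one change of variables.

The error bound needs one correction. Its original proof treats the particles as exchangeable, which systematic resampling does not preserve, and we show by example that the literal statement is false. Once the particles are relabelled at random after each resampling, it holds with the original hypotheses and constants. The required estimate for systematic resampling is proved here as well.

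\smallskip\noindent\textbf{\textsf{Keywords.}}
Ensemble Kalman filter $\bullet$ Particle filter $\bullet$ Importance sampling $\bullet$ Systematic resampling

\smallskip\noindent\textbf{\textsf{2020 Mathematics Subject Classification.}}
65C35 $\bullet$ 60G35 $\bullet$ 65C05
\end{abstract}

\section{Introduction}

A particle method for filtering represents the law $p_t^{\post}$ of a hidden state, given the data up to time $t$, by an empirical measure
\[
P_t=\frac1N\sum_{i=1}^N\delta_{x_t^{(i)}}.
\]
The weighted EnKF \citep{Papadakis} moves the particles by a Kalman update, corrects them by importance sampling (IS), and resamples. \citet{KSW}, abbreviated KSW below, extend this construction to mixture targets and to general proposals that depend on the whole ensemble. Their main convergence result, Theorem~6.1, bounds the root mean square error on test functions by
\begin{equation}\label{eq:intro}
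\frac{c_t}{\sqrt N},\qquad c_0=1,\qquad
c_t=2\Bigl(\frac{c_{t-1}}{Z_t^{\post}}+\sigma_t+1\Bigr).
\end{equation}
Here $Z_t^{\post}$ is the normalizing constant in Bayes' formula and $\sigma_t^2$ is the variance of a weight scaled to have mean one. Their Theorem~6.3 shows that $\sigma_t$ is finite for two EnKF schemes when the observations are linear and the drift is bounded. This paper gives short, self-contained proofs of both results.

The definition of $\sigma_t$ refers to the first particle only, and Lemma~B.2 of KSW justifies this by exchangeability. However, systematic resampling places copies of a particle next to each other, so its output is not exchangeable. Moreover, the resampling bound in their Lemma~B.4 does not hold for an arbitrary order of the input. We therefore \emph{enforce} exchangeability by permuting the labels after each resampling. This is our only departure from the original statement. Some change is unavoidable, since \eqref{eq:intro} is false for the algorithm as printed.

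\paragraph{Contributions.}
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item \textbf{A direct proof of the error bound.}
The error before resampling is exactly the sum of two linear terms, each evaluated at the test function minus a random constant. Moving these constants to $\pm1$ bounds both terms at once. This replaces the separate results for prediction, Bayesian update and self-normalized IS. It gives \eqref{eq:intro} for all three weighting rules and every proposal function, and it lowers the growth factor from $2/Z_t^{\post}$ to $\sqrt2/Z_t^{\post}$ (Theorem~\ref{thm:main}).

\item \textbf{The EnKF weight as a conditional density.}
Up to a constant, the weight is a conditional Gaussian density of the innovation. This yields every assertion of Theorem~6.3 of KSW, including the equality case, without pseudoinverses or the Woodbury and Weinstein--Aronszajn identities (Theorem~\ref{thm:weights}).

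\item \textbf{The resampling step.}
Without relabelling, the filter can be inconsistent even with bounded weights (Proposition~\ref{prop:counter}). With relabelling, systematic resampling has mean square error at most $1/N$, which is the value that KSW use (Lemma~\ref{lem:resampling}).
\end{enumerate}

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and notation, and Section~\ref{sec:schemes} defines the filters. Section~\ref{sec:analysis} contains the two theorems and their proofs, and Section~\ref{sec:conclusion} says what remains open. Appendices~\ref{app:counter} and~\ref{app:resampling} treat systematic resampling.

\section{Related Work}\label{sec:related}

Mean square bounds for particle filters are classically proved by induction, separating inherited error, sampling error and resampling error \citep{CrisanDoucet,DelMoral}. We keep this outline, and our identity \eqref{eq:identity} rearranges the ratio decomposition used there. The sampling term that we obtain is the bound of \citet[Theorem~2.1]{Agapiou} for independent, identically distributed samples.

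Apart from KSW, the closest argument is that of \citet{Mbalawata}. They merge prediction and update, as we do, and need only second moments of the weights. They assume the resampling bound and divide the weights by the true normalizing constant. In the present setting that choice multiplies the sampling term by $1/Z_t^{\post}$, so it does not give \eqref{eq:intro}. Weights that are ratios of mixtures appear in the marginal particle filter \citep{Klaas}. \citet{Crucinio} analyze it through a conditional unbiasedness identity like \eqref{eq:balance}, assuming bounded weights and multinomial resampling.

Systematic resampling can fail on badly ordered input \citep{Douc,Gerber}. Our counterexample uses the periodic pattern idea of \citet[Section~3.4]{Douc}, and adds a mechanism by which the filter creates such a pattern itself. The same authors report from simulations that a random permutation cures their example. Permuting after resampling to gain exchangeability is a known device \citep{Andrieu}, and systematic sampling in random order was studied asymptotically by \citet{HartleyRao}. The Parseval step in Lemma~\ref{lem:resampling} is standard for randomly shifted lattice rules \citep{LEcuyer}. We do not know an earlier source for the bound in that lemma.

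\section{Notation}\label{sec:notation}

Densities are identified with their measures, and $\lambda(\psi)\coloneqq\int\psi\,\rd\lambda$ for a finite signed measure $\lambda$. For positive definite $C$ we put $|z|_C^2\coloneqq z^\top C^{-1}z$, and $\preceq$ denotes the Loewner order. A \emph{test function} is a continuous $g\colon\bR^d\to[-1,1]$. With $\|X\|_2\coloneqq\bE[X^2]^{1/2}$, the distance between random probability measures is
\[
d(\mu,\nu)\coloneqq\sup_{g\text{ test function}}\|\mu(g)-\nu(g)\|_2 .
\]
The observations are fixed throughout.

\section{The Filtering Problem and the Importance Sampling Schemes}\label{sec:schemes}

Let $f\colon\bR^d\to\bR^d$ and $h\colon\bR^d\to\bR^m$ be continuous, and let $Q,R$ be positive definite. The model is
\[
x_t=f(x_{t-1})+\eta_t,\qquad y_t=h(x_t)+\epsilon_t,\qquad t=1,\dots,T,
\]
where $x_0\sim p_0\eqqcolon p_0^{\post}$, $\eta_t\sim\cN(0,Q)$ and $\epsilon_t\sim\cN(0,R)$ are independent. Define
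\[
\ell_t(x)\coloneqq\exp\bigl(-\tfrac12|y_t-h(x)|_R^2\bigr),\qquad
L_t\psi(x)\coloneqq\bE\bigl[(\ell_t\psi)(f(x)+\eta_t)\bigr].
\]
If $\psi$ is continuous with values in $[0,2]$, then so is $L_t\psi$, by dominated convergence. Bayes' formula reads
\begin{equation}\label{eq:bayes}
Z_t^{\post}\,p_t^{\post}(\psi)=p_{t-1}^{\post}(L_t\psi),\qquad
Z_t^{\post}\coloneqq p_{t-1}^{\post}(L_t1)\in(0,1].
\end{equation}

\paragraph{Algorithm.}
Fix a measurable \emph{proposal function} $\mathfrak q$ whose values are strictly positive probability densities. Start from independent $x_0^{(i)}\sim p_0$, and repeat the following for $t=1,\dots,T$, with fresh randomness in each draw.
\begin{enumerate}
\item \textbf{Prediction.} Draw $\hat x_t^{(i)}\sim\cN(f(x_{t-1}^{(i)}),Q)$ independently, with empirical measure $\hat P_t$.
\item \textbf{Targets and proposals.} Set
\[
p_t^{(i)}\coloneqq\ell_t\,\cN(f(x_{t-1}^{(i)}),Q),\qquad
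q_t^{(i)}\coloneqq\mathfrak q(x_{t-1}^{(i)},\hat x_t^{(i)},P_{t-1},\hat P_t,y_t).
\]
Let $p_t^{\mix}$ and $q_t^{\mix}$ be their averages over $i$, and let $Z_t^{\mix}\coloneqq\int p_t^{\mix}$.
\item \textbf{Analysis.} Draw $\tilde x_t^{(i)}\sim q_t^{(i)}$ independently.
\item \textbf{Weights.} Set $v_t^{(i)}\coloneqq(\check p_t^{(i)}/\check q_t^{(i)})(\tilde x_t^{(i)})$ and $w_t^{(i)}\coloneqq v_t^{(i)}/\sum_jv_t^{(j)}$, where the pair $(\check p_t^{(i)},\check q_t^{(i)})$ depends on the scheme:
\[
\II\colon\ (p_t^{(i)},q_t^{(i)}),\qquad
\MI\colon\ (p_t^{\mix},q_t^{(i)}),\qquad
\MM\colon\ (p_t^{\mix},q_t^{\mix}).
\]
\item \textbf{Systematic resampling.} Cut $(0,N]$ into consecutive intervals of lengths $Nw_t^{(1)},\dots,Nw_t^{(N)}$ and draw $U\sim\mathsf{Unif}(0,1)$. Set $x_t^{(j)}\coloneqq\tilde x_t^{(i)}$ if $U+j-1$ lies in the $i$th interval.
\item \textbf{Relabelling.} Permute $x_t^{(1)},\dots,x_t^{(N)}$ uniformly at random.
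\end{enumerate}
Steps 1--5 form Algorithm~3 of KSW, and their EnKF schemes correspond to Gaussian choices of $q_t^{(i)}$. Steps 1--4 treat the labels symmetrically. Hence, with step~6, the triples $(\tilde x_t^{(i)},v_t^{(i)},Z_t^{\mix})$ are exchangeable in $i$. In each of the three schemes, the definitions give
\begin{equation}\label{eq:balance}
p_t^{\mix}(\psi)=P_{t-1}(L_t\psi),\qquad
\frac1N\sum_{i=1}^N\frac{\check p_t^{(i)}}{\check q_t^{(i)}}\,q_t^{(i)}=p_t^{\mix}.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

\begin{theorem}[cf.\ KSW, Theorem 6.1]\label{thm:main}
Run steps 1--6 with any proposal function and any of the schemes $\II$, $\MI$, $\MM$. Put $d_t\coloneqq d(p_t^{\post},P_t)$ and $\sigma_t^2\coloneqq\bV[v_t^{(1)}/Z_t^{\mix}]\in[0,\infty]$. Then
\begin{equation}\label{eq:recursion}
d_t^2\le\biggl(\frac{\sqrt2\,d_{t-1}}{Z_t^{\post}}+2\sqrt{\frac{1+\sigma_t^2}{N}}\,\biggr)^{2}+\frac1N,
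\qquad t=1,\dots,T.
\end{equation}
Consequently, $d_t\le c_t/\sqrt N$ for $t=0,\dots,T$, with $c_t$ as in \eqref{eq:intro}.
\end{theorem}

\begin{proof}
We may assume $\sigma_t<\infty$. Put $\omega_i\coloneqq v_t^{(i)}/Z_t^{\mix}$ and consider the signed measures
\[
D\coloneqq\frac{p_t^{\mix}}{Z_t^{\post}}-p_t^{\post},\qquad
M\coloneqq\frac1N\sum_{i=1}^N\omega_i\,\delta_{\tilde x_t^{(i)}}-\frac{p_t^{\mix}}{Z_t^{\mix}}.
\]
Given the previous and forecast ensembles, the summands of $M$ are independent, and $M$ has mean zero by \eqref{eq:balance}. By exchangeability, $\bE[\omega_i]=1$ and so $\bE[\omega_i^2]=1+\sigma_t^2$. For continuous $\psi$ with values in $[0,2]$,
\begin{equation}\label{eq:linear}
\|D(\psi)\|_2\le\frac{d_{t-1}}{Z_t^{\post}},\qquad
\|M(\psi)\|_2^2\le\frac1{N^2}\sum_{i=1}^N\bE\bigl[\omega_i^2\,\psi(\tilde x_t^{(i)})^2\bigr].
\end{equation}
The first bound holds because $Z_t^{\post}D(\psi)=(P_{t-1}-p_{t-1}^{\post})(L_t\psi-1)$ by \eqref{eq:bayes} and \eqref{eq:balance}, and $L_t\psi-1$ is a test function. The second holds because the conditional variances add.

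Fix a test function $g$, and let $a\coloneqq p_t^{\mix}(g)/Z_t^{\mix}$ and $b\coloneqq\sum_iw_t^{(i)}g(\tilde x_t^{(i)})$. Then $D(g-a)=a-p_t^{\post}(g)$ and $M(g-b)=b-a$, so
\begin{equation}\label{eq:identity}
b-p_t^{\post}(g)=D(g-a)+M(g-b).
\end{equation}
Both $a$ and $b$ lie in $[-1,1]$. For any signed measure $\lambda$, the map $s\mapsto\lambda(g-s)$ is affine, so its modulus on $[-1,1]$ is largest at an endpoint. Thus
\[
\lambda(g-s)^2\le\lambda(1+g)^2+\lambda(1-g)^2\qquad\text{for all }s\in[-1,1].
\]
Apply this to both terms of \eqref{eq:identity}, and use \eqref{eq:linear} with $\psi=1\pm g$. Since $(1+g)^2+(1-g)^2\le4$,
\[
\|b-p_t^{\post}(g)\|_2\le\frac{\sqrt2\,d_{t-1}}{Z_t^{\post}}+2\sqrt{\frac{1+\sigma_t^2}{N}}.
\]
Given the weighted particles, the $i$th one has $Nw_t^{(i)}$ offspring on average. The resampling error $P_t(g)-b$ is therefore orthogonal to $b-p_t^{\post}(g)$. Putting the weighted particles in uniformly random order does not change their law, so Lemma~\ref{lem:resampling} gives $\|P_t(g)-b\|_2^2\le1/N$. This proves \eqref{eq:recursion}.

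Finally, $Nd_0^2\le1$ because the initial particles are independent with law $p_0$. If $d_{t-1}\le c_{t-1}/\sqrt N$, then $u\coloneqq c_{t-1}/Z_t^{\post}\ge1$ and
\[
Nd_t^2\le(\sqrt2\,u+2\sigma_t+2)^2+1\le(2u+2\sigma_t+2)^2=c_t^2.\qedhere
\]
\end{proof}

\begin{remark}
If step~5 is replaced by multinomial resampling, then step~6 is redundant and $\|P_t(g)-b\|_2^2\le1/N$ follows from conditional independence. The proof above then uses no auxiliary result at all.
\end{remark}

To deduce consistency one must control $\sigma_t$ as $N$ grows. Let $h(x)=Hx$ and $N\ge2$. Write $z_i\coloneqq f(x_{t-1}^{(i)})$ and $r_i\coloneqq y_t-Hz_i$, and let $C$ be the sample covariance of the $z_i$, with divisor $N-1$. Define
\begin{align*}
&&S&\coloneqq HQH^\top+R,&K&\coloneqq QH^\top S^{-1},\\
Q_t&\coloneqq Q+C,&S_t&\coloneqq HQ_tH^\top+R,&K_t&\coloneqq Q_tH^\top S_t^{-1},
\end{align*}
and $\Sigma\coloneqq Q-KHQ$. Given the previous ensemble, the stochastic EnKF with gain $K_t$ produces independent particles with laws
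\begin{equation}\label{eq:proposal}
q_t^{(i)}=\cN(z_i+K_tr_i,\Sigma_t),\qquad
\Sigma_t\coloneqq(I-K_tH)Q(I-K_tH)^\top+K_tRK_t^\top.
\end{equation}
Part~(a) of the next theorem is the classical Gaussian sum update \citep{Alspach}.

\begin{theorem}[KSW, Theorem 6.3]\label{thm:weights}
The matrices $\Sigma$ and $\Sigma_t$ are positive definite, and the following hold for the proposals \eqref{eq:proposal}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $p_t^{(i)}=(\det R/\det S)^{1/2}\,e^{-|r_i|_S^2/2}\,\cN(z_i+Kr_i,\Sigma)$.
\item There is $u_i\in\bR^d$ such that, for all $x$,
\[
\frac{p_t^{(i)}}{q_t^{(i)}}(x)\le\Bigl(\frac{\det\Sigma_t}{\det Q}\Bigr)^{1/2}
\exp\bigl(-\tfrac12(x-u_i)^\top(\Sigma^{-1}-\Sigma_t^{-1})(x-u_i)\bigr).
\]
Equality holds if $C$ is positive definite and $H$ has rank $m$.
\item Everywhere on $\bR^d$,
\[
\frac{p_t^{(i)}}{Z_t^{\mix}q_t^{(i)}}\le\Bigl(\frac{\det Q_t}{\det Q}\Bigr)^{1/2}
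\Bigl(\frac1N\sum_{j=1}^Ne^{-|r_j|_S^2/2}\Bigr)^{-1}.
\]
If $f$ is bounded, then $\sigma_t$ is bounded uniformly in $N$ for the schemes $\II$ and $\MM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the previous ensemble. Take independent $\eta\sim\cN(0,Q)$ and $\epsilon\sim\cN(0,R)$, and for an arbitrary gain $G\in\bR^{d\times m}$ set
\[
\zeta\coloneqq\epsilon+H\eta,\qquad\xi\coloneqq\eta-G\zeta.
\]
The map $(\eta,\epsilon)\mapsto(\xi,\zeta)$ consists of two shears, so it preserves volume. Hence $(\xi,\zeta)$ is a nondegenerate Gaussian vector, and the two pairs have equal densities at corresponding points. Write $\xi\sim\cN(0,\Gamma)$ and $\zeta\,|\,\xi\sim\cN(B\xi,V)$, where $\Gamma B^\top=\Cov[\xi,\zeta]=QH^\top-GS$. Equating the densities at the origin gives
\begin{equation}\label{eq:det}
\det\Gamma\,\det V=\det Q\,\det R.
\end{equation}
The point $(\eta,\epsilon)=(x-z_i,\,y_t-Hx)$ corresponds to $(\xi,\zeta)=(x-\mu,\,r_i)$, where $\mu\coloneqq z_i+Gr_i$. Equating the densities there gives
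\begin{equation}\label{eq:shear}
p_t^{(i)}(x)=\Bigl(\frac{\det R}{\det V}\Bigr)^{1/2}
\exp\bigl(-\tfrac12|r_i-B(x-\mu)|_V^2\bigr)\,\cN(\mu,\Gamma)(x).
\end{equation}

(a) Take $G=K$. Then $B=0$, $V=S$ and $\Gamma=\Cov[\xi,\eta]=\Sigma$, so \eqref{eq:shear} is the claim.

(b) Take $G=K_t$. Then $\Gamma=\Sigma_t$ and $\cN(\mu,\Gamma)=q_t^{(i)}$, and the constant in \eqref{eq:shear} is $(\det\Sigma_t/\det Q)^{1/2}$ by \eqref{eq:det}. Comparing the terms quadratic in $x$ with those in (a) gives $B^\top V^{-1}B=\Sigma^{-1}-\Sigma_t^{-1}$. Let $u_i$ minimize $x\mapsto|r_i-B(x-\mu)|_V$. By Pythagoras' theorem,
\[
|r_i-B(x-\mu)|_V^2\ge|B(x-u_i)|_V^2,
\]
with equality if $B$ has rank $m$. Since $HK_t=I-RS_t^{-1}$, we have $H\Gamma B^\top=-RS_t^{-1}HCH^\top$. Under the stated conditions this matrix is invertible, so $B$ does have rank $m$.

(c) By \eqref{eq:shear} with $G=K_t$, and by (a),
\[
\frac{p_t^{(i)}}{q_t^{(i)}}\le\Bigl(\frac{\det\Sigma_t}{\det Q}\Bigr)^{1/2},\qquad
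Z_t^{\mix}=\Bigl(\frac{\det R}{\det S}\Bigr)^{1/2}\frac1N\sum_{j=1}^Ne^{-|r_j|_S^2/2}.
\]
It therefore suffices to show $\det\Sigma_t\det S\le\det Q_t\det R$. This follows from \eqref{eq:det} with $G=K_t$ and with $Q_t$ in place of $Q$, because then $\Gamma\succeq\Sigma_t$ and, as in (a), $V=S_t\succeq S$.

If $f$ is bounded, then $C\preceq2\sup_x|f(x)|^2\,I$ and the $r_j$ are bounded. Hence $p_t^{(i)}\le\kappa Z_t^{\mix}q_t^{(i)}$ for a constant $\kappa$ that depends neither on $N$ nor on the ensemble. Averaging over $i$ gives the same inequality for the mixtures, so $v_t^{(1)}/Z_t^{\mix}\le\kappa$ in both schemes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The error bound follows from the identity \eqref{eq:identity}, and the weight bound from the identity \eqref{eq:shear}. Together they give the rate $N^{-1/2}$ for the schemes $\II$ and $\MM$ with proposals \eqref{eq:proposal} and bounded drift. The particles must be relabelled, or the resampling changed, for the error bound to hold for all proposal functions. Our counterexample uses non-Gaussian proposals, and we have not determined whether the EnKF proposals need relabelling.

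\appendix

\section{Counterexample to the Error Bound without Relabelling}\label{app:counter}

This appendix is not used in the proofs above. In the example, the first resampling produces a pattern of period three, and the second makes the same error in every period.

\begin{proposition}\label{prop:counter}
Omit step~6, and let $N=3n$. There are a model and a proposal function for which the scheme $\MM$ has $c_2\le16$ and $d_2\ge1/4$. In particular, $d_2\le c_2/\sqrt N$ fails when $N>4096$.
\end{proposition}

\begin{proof}
Take $d=m=1$, $f=h=0$, $y_1=y_2=0$, $Q=R=1$ and $p_0=\gamma\coloneqq\cN(0,1)$. All targets and filtering distributions equal $\gamma$, and all normalizing constants equal one. Fix $\varepsilon\in(0,1/2)$. Choose a half-line $A$ and mark $n$ particles of the previous ensemble as follows.
\begin{enumerate}[label=(\roman*)]
\item If all $N$ positions are distinct, mark the $n$ smallest, and let $A$ be the left half-line with $\gamma(A)=\varepsilon$.
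\item If exactly $n$ particles share their position with no other, mark those, and let $A=(-\infty,0)$.
\end{enumerate}
Marked particles use the proposal $(1-\varepsilon)\gamma(\,\cdot\,|A)+\varepsilon\gamma$, and the others use $(1-\varepsilon)\gamma(\,\cdot\,|A^c)+\varepsilon\gamma$. If neither case applies, all particles use $\gamma$. These densities are positive and depend only on $x_{t-1}^{(i)}$ and $P_{t-1}$. In cases (i) and (ii),
\begin{equation}\label{eq:counter}
\frac{q_t^{\mix}}{\gamma}=\varepsilon+(1-\varepsilon)\Bigl(\frac{\mathbf 1_A}{3\gamma(A)}+\frac{2\cdot\mathbf 1_{A^c}}{3\gamma(A^c)}\Bigr)\ge\frac23.
\end{equation}
Thus every $v_t^{(i)}$ lies in $(0,3/2]$. It follows that $\sigma_t\le1$, $c_1\le6$ and $c_2\le16$.

Now let $\varepsilon\to0$ with $N$ fixed. With probability tending to one, at both times the marked particles land in $A$ and the others in $A^c$. Since $U$ is uniform, replacing the interval lengths by their limits changes the outcome of step~5 with probability tending to zero. We may therefore compute with the limiting lengths.

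At $t=1$, case (i) applies. By \eqref{eq:counter}, the lengths are $0$ for the $n$ marked particles and $3/2$ for the other $2n$. The latter have two offspring and one offspring alternately. The new ensemble thus consists of $n$ consecutive triples, either all of the form $(x,x,x')$ or all of the form $(x',x,x)$, with $2n$ distinct positions in total.

At $t=2$, case (ii) applies, and the marked particle has the same place in every triple. By \eqref{eq:counter}, its interval has length $3/2$, and the other two have length $3/4$. Each triple has total length $3$, so all triples are resampled alike. Either every marked particle has one offspring or every marked particle has two.

Hence $P_2((-\infty,0))\in\{1/3,2/3\}$ with probability tending to one, whereas $\gamma((-\infty,0))=1/2$. Testing with $g(x)=\tanh(kx)$ and letting $k\to\infty$ gives $d_2\ge\|P_2(\operatorname{sign})\|_2$. The right side tends to $1/3$, so $d_2\ge1/4$ for small $\varepsilon$.
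\end{proof}

The proposal function can read $N$ from the number of atoms of $\hat P_t$ and choose $\varepsilon$ accordingly. So consistency itself fails, for one fixed model and one fixed proposal function.

\section{Auxiliary Result for the Proof of Theorem~\ref{thm:main}}\label{app:resampling}

The proof of Theorem~\ref{thm:main} applies the following lemma conditionally on the weighted particles, with $a_i=Nw_t^{(i)}$ and $g_i=g(\tilde x_t^{(i)})/N$.

\begin{lemma}[systematic resampling in random order]\label{lem:resampling}
Let $a_1,\dots,a_N\ge0$ have sum $N$, and let $g_1,\dots,g_N\in\bR$. Cut $(0,N]$ into intervals $I_i$ of lengths $a_i$, placed in uniformly random order. Let $n_i$ count the points of $U+\bZ$ in $I_i$, where $U\sim\mathsf{Unif}(0,1)$ is independent of the order. Then
\[
\bE\Bigl[\Bigl(\sum_i(n_i-a_i)g_i\Bigr)^2\Bigr]\le\sum_ig_i^2.
\]
\end{lemma}

\begin{proof}
Fix an integer $k\ne0$. Put $z_l\coloneqq e^{2\pi\ri ka_l}$ and $r_l\coloneqq|z_l-1|/2\le1$, and let $\Pi_i$ be the product of the $z_l$ over the intervals preceding $I_i$. As a function of $U$, the count $n_i$ has mean $a_i$ and Fourier coefficient
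$\int_{I_i}e^{2\pi\ri ku}\,\rd u=(z_i-1)\Pi_i/(2\pi\ri k)$.
By Parseval's identity, the quantity to be bounded is
\[
\sum_{k\ne0}\frac{\bE|F_k|^2}{4\pi^2k^2},\qquad F_k\coloneqq\sum_ig_i(z_i-1)\Pi_i .
\]
Since $\sum_{k\ne0}(4\pi^2k^2)^{-1}=1/12$, it suffices to prove $\bE|F_k|^2\le12\sum_ig_i^2$.

Generate the order by sorting independent uniform points $\tau_l\in[0,1)$, and view these on the circle $\bR/\bZ$. Let $i\ne j$. Because $\prod_lz_l=1$, the quotient $\Pi_i/\Pi_j$ equals $z_j$ times the product of those $z_l$ for which $\tau_l$ lies in the open arc from $\tau_j$ to $\tau_i$. The length $s$ of this arc is uniform. Given the arc, each other point lies in it independently with probability $s$. Therefore
\[
\bigl|\bE[\Pi_i\overline{\Pi_j}]\bigr|
=\Bigl|\int_0^1\prod_{l\ne i,j}(1-s+sz_l)\,\rd s\Bigr|
\le2\int_0^{1/2}\prod_{l\ne i,j}(1-sr_l^2)\,\rd s\eqqcolon J_{ij}.
\]
Here we used that $|1-s+sz_l|^2=1-4s(1-s)r_l^2$ is symmetric about $s=1/2$ and is at most $(1-sr_l^2)^2$ for $s\le1/2$. By the product rule, for each $j$,
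\[
\sum_{i\ne j}r_i^2J_{ij}=-2\int_0^{1/2}\frac{\rd}{\rd s}\prod_{l\ne j}(1-sr_l^2)\,\rd s\le2.
\]
Finally, expand $|F_k|^2$ and use $2|g_ig_j|r_ir_j\le g_j^2r_i^2+g_i^2r_j^2$ and $J_{ij}=J_{ji}$:
\[
\bE|F_k|^2\le4\sum_jg_j^2\Bigl(r_j^2+\sum_{i\ne j}r_i^2J_{ij}\Bigr)\le12\sum_jg_j^2.\qedhere
\]
\end{proof}

\end{document}
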